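# The Dimension Limit of Quasi-Posterior Variable Selection for Count Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The model quasi-posterior selects variables using only a mean function and a variance function, with a learning rate given by the Pearson dispersion estimate of the full model. Its existing guarantees keep the number of predictors $p$ fixed. We determine how far they extend for count data, over bounded designs whose Gram matrices are uniformly nonsingular and true models of bounded size with detectable coefficients. If the responses have $q>3$ bounded moments, selection is consistent throughout this class if and only if $p^3=o(n^2\log n)$. The lower bound is a replicated, nearly orthogonal two-level design with exactly Poisson responses. On it the Poisson posterior finds the true model, while the Laplace-approximated quasi-posterior converges to the prior. For $2<q\le 3$ the critical exponent is $1-1/q$. Clipping the fitted values in the dispersion estimate gives consistency for $p=o(n^{1-1/q})$ for every $q>2$, with the usual Beta-Binomial prior on all $2^p$ models.

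## 1 Introduction

Suppose that a response depends on a few of $p$ candidate predictors, and that we are prepared to model its mean and variance but not its distribution. The quasi-posterior (Lin, 2006; Agnoletto et al., 2025) updates a prior with the quasi-likelihood of Wedderburn (1974), which needs only these two ingredients. Hadj-Amar and Jewson (2026) turned it into a variable selection method. For fixed $p$, they proved that quasi-Bayes factors behave asymptotically like correctly specified Bayes factors. They left growing dimension open, and reported difficulties in estimating the dispersion when $n$ is not much larger than $p$.

We show that for counts the method can fail completely while $n/p$ still grows polynomially. We work with bounded designs whose Gram matrices are uniformly nonsingular, true models of bounded size with detectable coefficients, and responses with $q>3$ bounded moments. In this class the critical dimension is
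$$p\asymp n^{2/3}(\log n)^{1/3}.$$
Selection is consistent when $p$ is of smaller order. At this order we construct Poisson data for which the Laplace-approximated quasi-posterior returns the prior. The example has $\pm1$ covariates, three fixed nonzero coefficients, and a diverging number of replicates at each design point.

The failure comes from the learning rate. The second-order biases of many fitted values add up in one further fitted value. That fitted mean becomes extremely small, and Pearson's statistic divides by it. Accumulation of bias over many parameters goes back to Neyman and Scott (1948); see Cordeiro and McCullagh (1991) for the bias in generalised linear models (GLMs). Pearson's estimate is also known to be unstable for sparse counts (Farrington, 1996; Fletcher, 2012), but in our example every expected cell total diverges. The ratio $p^{3/2}/n$ appears in work on likelihood ratios, p-values and bias correction (Portnoy, 1988; Fan et al., 2019; Lin et al., 2024; Chardon et al., 2026). Those results concern distributional approximations. Ours concerns consistency, which survives after $p^{3/2}/n$ diverges, until it reaches the order $\sqrt{\log n}$.

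The matching upper bound needs a new selection theorem. Recent results for Bayesian GLMs (Lee et al., 2025; Li and Lu, 2026) allow $p\gg n$ and growing true models, which we do not. However, they assume a correct likelihood with known dispersion, and a prior on model size that loses a power of $p$ with each added variable. For linear regression with finitely many moments, the sufficient conditions of Kim et al. (2012) involve penalties that grow as a power of $p$. The Beta-Binomial prior with a fixed slab charges only about $2\log p+\log n$ per variable. We prove that this suffices in our class under $q>2$ moments and $p=o(n^{1-1/q})$, provided the dispersion is estimated consistently.

Section 2 describes the procedure, Section 3 states the results, and Section 4 discusses their scope. Appendix A contains the proofs.

## 2 Quasi-posterior model selection

### 2.1 Quasi-likelihood and dispersion

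The design $X\in\mathbb R^{n\times p}$ is deterministic, with rows $x_i$. We consider mean and variance functions of canonical form, $\mu=B'$ and $V\circ\mu=B''$, where
$$B\in C^3(\mathbb R),\qquad B''>0,\qquad |B'''|\le B''.$$
The last condition is the self-concordance property of Bach (2010). Up to a constant, the log quasi-likelihood at dispersion $\psi$ is $\Lambda(\beta)/\psi$, where
$$\Lambda(\beta)=\sum_{i=1}^n\{y_ix_i^\top\beta-B(x_i^\top\beta)\}.$$

**Example 1 (Linear and logistic regression).** These have $B(t)=t^2/2$ and $B(t)=\log(1+e^t)$.

**Example 2 (Count data).** The $y_i$ are nonnegative integers and $B(t)=e^t$, so that $V(\mu)=\mu$.

Let $\hat\beta$ maximise $\Lambda$ over $\mathbb R^p$. The Pearson estimate is
$$\hat\psi=\frac1{n-p}\sum_{i=1}^n\frac{\{y_i-B'(x_i^\top\hat\beta)\}^2}{B''(x_i^\top\hat\beta)}.\tag{1}$$
The *clipped* estimate $\hat\psi_{\rm clip}$ is (1) with each $x_i^\top\hat\beta$ replaced by the nearest point of $[-\log\log n,\log\log n]$.

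### 2.2 The model quasi-posterior

We identify a model $\gamma$ with its set of predictors. As in Hadj-Amar and Jewson (2026), predictors are included independently given a probability $w\sim\mathrm{Beta}(a,b)$, and included coefficients are independent $\mathcal N(0,s^2)$. The constants $a,b,s>0$ are fixed, and $\pi(\gamma)$ denotes the resulting model prior. The marginal quasi-likelihood and its Laplace approximation are
$$\tilde f_\psi(\gamma)=\int e^{\Lambda(\beta_\gamma)/\psi}\pi(\beta_\gamma)\,d\beta_\gamma,\qquad
\tilde f^{\rm LA}_\psi(\gamma)=\frac{\exp\{\Lambda(\tilde\beta_\gamma)/\psi-\|\tilde\beta_\gamma\|_2^2/(2s^2)\}}{\det(I+s^2\psi^{-1}X_\gamma^\top\tilde WX_\gamma)^{1/2}}.\tag{2}$$
Here $\beta_\gamma$ is padded with zeros, $\tilde\beta_\gamma$ maximises the exponent in the numerator, and $\tilde W=\mathrm{diag}\{B''(x_i^\top\tilde\beta_\gamma)\}$.

Multiplying by $\pi(\gamma)$ and normalising gives the model quasi-posteriors $\tilde\pi_\psi(\gamma\mid y)$ and $\tilde\pi^{\rm LA}_\psi(\gamma\mid y)$. The method of Hadj-Amar and Jewson takes $\psi=\hat\psi$, and for counts it computes the Laplace version.

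## 3 Theoretical results

The dimension, design, coefficients and response distributions may depend on $n$. The constants $q>2$, $K\ge1$ and $\psi^*>0$ do not.

- **A1.** The $y_i$ are independent, with mean $B'(x_i^\top\beta^*)$, variance $\psi^*B''(x_i^\top\beta^*)$, and $E|y_i-Ey_i|^q\le K$.
- **A2.** $\max_{i,j}|x_{ij}|\le K$ and $\lambda_{\min}(X^\top X/n)\ge1/K$.
- **A3.** The support $\gamma^*$ of $\beta^*$ satisfies $|\gamma^*|\le K$, $\|\beta^*\|_\infty\le K$ and $n\min_{j\in\gamma^*}\beta_j^{*2}/\log n\to\infty$. It may be empty.

The case $q=4$ is a uniform version of the fourth-moment requirement in condition A2.7 of Hadj-Amar and Jewson. A quasi-posterior is *consistent* if its mass on $\gamma^*$ tends to one in probability.

### 3.1 Lower bounds

We say that the quasi-posterior *collapses* if $p\to\infty$ and
$$\max_\gamma\left|\frac{\tilde\pi^{\rm LA}_{\hat\psi}(\gamma\mid y)}{\pi(\gamma)}-1\right|\xrightarrow{P}0,\qquad \tilde\pi_{\hat\psi}(\gamma^*\mid y)\xrightarrow{P}0.$$
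Since $\pi(\gamma^*)\to0$, both versions are then inconsistent.

**Theorem 1 (Collapse on a nearly orthogonal design).** *Consider Example 2 with $q>3$. Fix $\psi^*$ and $\beta_1,\beta_2,\beta_3$ with $\beta_2\beta_3<0$. Put $\beta^*=(\beta_1,\beta_2,\beta_3,0,\dots,0)$ and*
$$\kappa=\frac{\psi^{*2}e^{-2\beta_1-\beta_2-\beta_3}\sinh^2\beta_2\,\sinh^2\beta_3}{16\cosh\beta_2\cosh\beta_3}.$$
*Let $p+1$ be a power of two, with $p^3/n^2\to\infty$ and $p=o(n^{1-1/q})$. For large $n$ there is a design $X\in\{-1,1\}^{n\times p}$ whose first column is an intercept, whose rows are each repeated at least $\lfloor n/(p+1)\rfloor$ times, and for which $\|X^\top X/n-I\|_{\rm op}\to0$, such that for all responses satisfying A1:*

*(i) $\min_ix_i^\top\hat\beta\le-\{\kappa+o_p(1)\}p^3/n^2$ and $\log\hat\psi\ge\{\kappa+o_p(1)\}p^3/n^2-\log p$;*

*(ii) if $\kappa p^3\ge3n^2\log n$, the quasi-posterior collapses.*

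In case (ii) with $a=b=1$, every Laplace-approximated inclusion probability tends to $1/2$. Bayesian false discovery rate control at level $0.05$ then selects nothing, not even the intercept.

Informally, the design has $p+1$ cells with about $N=n/p$ observations each. The fitted log-means therefore obey one linear constraint. The logarithm of a cell average has bias of order $1/N$. We arrange the constraint so that these $p$ biases add up and fall on one cell whose coefficient is of order $N$. Its fitted log-mean moves by order $p/N^2=p^3/n^2$.

With few moments, one outlier can cause collapse earlier.

**Proposition 1 (Collapse under heavy tails).** *Consider Example 2. Let $q>2$ and $0<\delta<1/q$, and let $p$ be a power of two with $1\le p/n^{1-1/q+\delta}\le2$. There are designs and i.i.d. responses satisfying A1–A3, with $\beta^*=0$, for which the quasi-posterior collapses.*

### 3.2 Consistency of the dispersion estimate

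No design satisfying A2 can move a fitted value by a larger order than the design of Theorem 1.

**Theorem 2 (Dispersion).** *Assume A1–A3 and $p=o(n^{1-1/q})$. Then $\hat\beta$ exists and is unique with probability tending to one, and:*

*(i) $\max_i|x_i^\top(\hat\beta-\beta^*)|=O_p(p^{3/2}/n+p^3/n^2)+o_p(1)$;*

*(ii) $\hat\psi\xrightarrow{P}\psi^*$ if also $p^3=o(n^2\log n)$;*

*(iii) $\hat\psi_{\rm clip}\xrightarrow{P}\psi^*$ without that additional condition.*

### 3.3 Model selection

**Theorem 3 (Selection over all subsets).** *Assume A1–A3 and $p=o(n^{1-1/q})$. If $\tilde\psi$ is any statistic with $\tilde\psi\xrightarrow{P}\psi^*$, then $\tilde\pi_{\tilde\psi}$ and $\tilde\pi^{\rm LA}_{\tilde\psi}$ are consistent.*

A likelihood ratio has expectation at most one, whereas a quasi-likelihood ratio can have infinite expectation. Moreover, for models with more than $\sqrt n$ variables the quasi-likelihood need not be close to quadratic. The proof handles both problems by truncating the residuals and then projecting each candidate fit onto a convex set of uniformly small vectors.

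For Poisson data, $\tilde\psi=1$ gives the ordinary Poisson posterior. That posterior is therefore consistent on the design of Theorem 1. By Theorem 2(iii), so is the quasi-posterior based on $\hat\psi_{\rm clip}$. Under four moments, clipping extends the guaranteed range to $p=o(n^{3/4})$.

For given $q$, call a sequence $p_n\ge1$ *attainable* if $\tilde\pi_{\hat\psi}$ is consistent for every sequence of problems with $p\le p_n$ that satisfies A1–A3 for some $K$ and $\psi^*$.

**Corollary 1 (The dimension limit).** *Consider Example 2.*

*(i) If $q>3$, then $p_n$ is attainable if and only if $p_n^3=o(n^2\log n)$. The condition remains necessary when the responses are required to be Poisson.*

*(ii) If $2<q\le3$, then every $p_n=o(n^{1-1/q})$ is attainable, and $n^{1-1/q+\delta}$ is not attainable for any $\delta>0$.*

*The same statements hold for $\tilde\pi^{\rm LA}_{\hat\psi}$.*

## 4 Discussion

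For counts with more than three moments, the dimension that the model quasi-posterior can handle under A1–A3 is set by its automatic learning rate. The quasi-likelihood and the prior remain adequate beyond that limit. Estimating the dispersion is meant to protect against a wrong Poisson assumption, yet it can destroy an analysis in which that assumption is right. It is therefore worth checking whether a few very small fitted means dominate (1).

Our results are asymptotic, and the lower bounds are worst-case over designs. We do not claim collapse for designs with independent entries. Nor do we claim that $n^{1-1/q}$ is the limit for the clipped procedure. Growing true models, noncanonical links and $p>n$ are not covered.

## A Proofs of theoretical results

### A.1 Notation

Positive constants $c,C$ may change between lines. They never depend on $n$, $p$ or the model. We write "w.h.p." for "with probability tending to one", and put $\theta=1-2/q$.

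Let $\eta_i=x_i^\top\beta^*$ and $\sigma_i=\{B''(\eta_i)/\psi^*\}^{1/2}$. By A2 and A3, $|\eta_i|\le C$ and $c\le\sigma_i\le C$. The residuals
$$\xi_i=\frac{y_i-B'(\eta_i)}{\psi^*\sigma_i}$$
have mean zero, variance one and bounded $q$th moments.

Let $Z$ have rows $z_i=\sigma_ix_i$. Write $\mathcal V$ for its column space, $\mathcal V_S$ for the span of the columns in $S$, and $P$ for the orthogonal projection onto $\mathcal V$. By A2,
$$\lambda_{\min}(Z^\top Z)\ge cn,\qquad \max_{i,j}|P_{ij}|=\max_iP_{ii}\le\ell:=Cp/n.$$
The condition $p=o(n^{1-1/q})$ says that $n\ell^q\to0$.

In the coordinates $u=Z(\beta-\beta^*)$,
$$\frac{\Lambda(\beta)-\Lambda(\beta^*)}{\psi^*}=L(u):=\langle u,\xi\rangle-\sum_iD_i(u_i),$$
where $D_i(t)=\{B(\eta_i+t/\sigma_i)-B(\eta_i)-B'(\eta_i)t/\sigma_i\}/\psi^*$. Since $|B'''|\le B''$, there is a constant $C_0$ with
$$D_i(0)=D_i'(0)=0,\qquad e^{-C_0|t|}\le D_i''(t)\le e^{C_0|t|}.\tag{3}$$

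For fixed $\tau\in(0,1]$, Huber's function $h(t)$ equals $t^2/2$ for $|t|\le\tau$ and $\tau|t|-\tau^2/2$ otherwise. Let $u^\circ$ be $u$ clipped coordinatewise to $[-\tau,\tau]$, and let $u^\bullet=u-u^\circ$. Then
$$H(u):=\sum_ih(u_i)=\tfrac12\|u^\circ\|_2^2+\tau\|u^\bullet\|_1.\tag{4}$$
Comparing second derivatives gives $D_i\ge e^{-C_0\tau}h$. Treating $u^\circ$ and $u^\bullet$ separately gives
$$\langle u,x\rangle\le\epsilon H(u)+\|x\|_2^2/(2\epsilon)\qquad\text{if }\|x\|_\infty\le\epsilon\tau.\tag{5}$$

Suppose $u=Z_S\alpha$ with $|S|=k$. Then
$$\alpha=(Z_S^\top Z_S)^{-1}Z_S^\top u^\circ+\sum_iu_i^\bullet g_i,\qquad g_i=(Z_S^\top Z_S)^{-1}z_{iS},\quad\|g_i\|_2\le C\sqrt k/n,\tag{6}$$
and hence
$$\|\alpha\|_2\le C\{\sqrt{H(u)/n}+\sqrt k\,H(u)/n\}.\tag{7}$$

Finally, the prior probability $\pi_j$ of one model of size $j$ satisfies
$$\pi_{j+1}/\pi_j=(a+j)/(b+p-j-1),\qquad\pi_0\asymp p^{-a}.\tag{8}$$

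### A.2 Standard inequalities

We use the following facts. The first two are in Boucheron et al. (2013), and the third is in Pisier (1989, Chapter 1).

- *Bernstein and Bennett.* Let $Y$ be a sum of independent centred variables bounded in absolute value by $y$, with $\mathrm{var}(Y)\le v$. Then $\Pr(|Y|>t)$ is at most $2\exp\{-t^2/(2v+2yt/3)\}$, and at most $2\{ev/(ty)\}^{t/y}$.
- *Nemirovski.* Independent centred vectors $Y_i\in\mathbb R^p$ satisfy $E\|\sum_iY_i\|_\infty\le C\{\log(2p)\sum_iE\|Y_i\|_\infty^2\}^{1/2}$.
- *Urysohn.* A compact convex set $A\subset\mathbb R^d$ has volume at most $\{Cw(A)/d\}^d$. Here $w(A)=E\sup_{x\in A}\langle g,x\rangle$, with $g\sim\mathcal N(0,I_d)$, is its Gaussian width.

### A.3 Proofs of preliminary results

**Lemma A.1 (Projected residuals).** *Let $P$ be any orthogonal projection with diagonal entries at most $\ell$, where $n\ell^q\to0$. Then*
$$\|P\xi\|_\infty=o_p(1),\qquad\|P\xi\|_4^4=O_p(n\ell^2+n\ell^{q-1}).$$

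*Proof.* Fix $\omega>0$. Put $\nu_j=E[\xi_j1\{|\xi_j|\le\omega/\ell\}]$ and $\bar\xi_j=\xi_j1\{|\xi_j|\le\omega/\ell\}-\nu_j$. Outside an event of probability $O(n\ell^q)$, we have $\xi=\bar\xi+\nu$. Also $\|P\nu\|_2^2\le Cn\ell^{2q-2}=o(1)$, so $P\nu$ is negligible in both claims.

Each $(P\bar\xi)_i$ has variance at most $\ell$ and summands bounded by $2\omega$. Given $t>0$, take $\omega=t/(2q)$. Bennett's inequality and a union bound give $\Pr(\|P\bar\xi\|_\infty>t)=O(n\ell^q)$. This proves the first claim.

For the second, take $\omega=1$. Since $\sum_jP_{ij}^4\le\ell^3$ and $E\bar\xi_j^4\le C\max(1,\ell^{q-4})$,
$$E(P\bar\xi)_i^4\le3\ell^2+C\ell^3+C\ell^{q-1}.$$
Sum over $i$ and apply Markov's inequality. ∎

Lemmas A.2 and A.3 assume the conditions of Theorem 3. Put $T=n^{2/(5q)}$ and $\delta_n=n^{-9/(20q)}$, so that $T\delta_n\to0$. Let $\xi_i'$ be the centred version of $\xi_i1\{|\xi_i|\le T\}$, and let $\xi''=\xi-\xi'$.

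**Lemma A.2 (Truncation).** *Fix $\epsilon,\tau>0$. W.h.p., $\|P\xi'\|_\infty\le\delta_n$ and*
$$\langle u,\xi''\rangle\le\epsilon H(u)+\epsilon|S|\log n\qquad\text{for all }S\text{ and all }u\in\mathcal V_S.$$

*Proof.* As $\ell=o(n^{-1/q})$, Bernstein's inequality gives, w.h.p.,
$$\|P\xi'\|_\infty\le C(\sqrt{\ell\log n}+\ell T\log n)=o(\delta_n).$$
With Lemma A.1, this yields $\|P\xi''\|_\infty=o_p(1)$.

We have $\mathrm{var}(\xi_i'')\le CT^{2-q}=Cn^{-2\theta/5}$ and $p=o(n^{(1+\theta)/2})$. Nemirovski's inequality and a second-moment calculation therefore give
$$\|Z^\top\xi''\|_\infty=O_p(n^{-\theta/5}\sqrt{n\log n}),\qquad\|P\xi''\|_2^2=O_p(n^{1/2+\theta/10}).$$

Let $k=|S|$ and $k_0=n^{1/2+3\theta/20}$. If $k\le k_0$ and $u=Z_S\alpha$, then (7) gives
$$\langle u,\xi''\rangle\le\sqrt k\,\|\alpha\|_2\|Z^\top\xi''\|_\infty\le O_p(n^{-\theta/5})\Big\{\sqrt{H(u)k\log n}+k_0\sqrt{\tfrac{\log n}n}\,H(u)\Big\}.$$
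This is $o_p(1)\{H(u)+k\log n\}$, uniformly in $S$ and $u$.

If $k>k_0$, apply (5) to $\langle u,\xi''\rangle=\langle u,P\xi''\rangle$, and use $\|P\xi''\|_2^2=o_p(k_0)$. ∎

The next lemma replaces the fact that a likelihood ratio has expectation at most one.

**Lemma A.3 (Uniform control of the quasi-likelihood).** *Fix $0<\epsilon\le1/20$, $G\ge1$, and $\tau$ with $e^{-C_0\tau}\ge1-\epsilon$. For $|S|=k\ge1$ put*
$$R_k=\epsilon^{-1}(G+4)k\log n,\qquad\mathcal K_S=\{u\in\mathcal V_S:H(u)\le R_k\}.$$
*For large $n$ there are random variables $A_S\ge0$ with $EA_S\le1$ such that w.h.p., for all nonempty $S$:*

*(i) $0\le\max_{\mathcal K_S}L\le\min\{4k\log n,\ \log A_S+14\epsilon k\log n\}$;*

*(ii) $L\le-Gk\log n$ on $\mathcal V_S\setminus\mathcal K_S$.*

*Proof.* Let $f(u)=\langle u,\xi'\rangle-(1-3\epsilon)H(u)$. By Lemma A.2, w.h.p.,
$$L(u)\le f(u)-\epsilon H(u)+\epsilon k\log n\qquad\text{for all }S\text{ and }u\in\mathcal V_S.\tag{9}$$

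*Step 1: projection.* Define
$$\mathcal E=\{\|P\xi'\|_\infty\le\delta_n\},\qquad\mathcal C=\{v\in\mathcal V:\|v\|_\infty\le2\delta_n\}.$$
On $\mathcal E$, the vector $g=P\xi'/(1-3\epsilon)$ belongs to $\mathcal C$, and $\|g\|_\infty\le\tau$ for large $n$.

Given $u\in\mathcal V$, let $v$ be the point of $\mathcal C$ nearest to $u^\circ$. This point does not depend on the data. Since $\mathcal C$ is convex, $\|g-v\|_2\le\|g-u^\circ\|_2$ on $\mathcal E$. Together with (4), this gives, on $\mathcal E$,
$$\frac{f(u)}{1-3\epsilon}=\langle u,g\rangle-H(u)\le\langle u^\circ,g\rangle-\tfrac12\|u^\circ\|_2^2\le\langle v,g\rangle-\tfrac12\|v\|_2^2.$$
Thus $f(u)\le\langle v,\xi'\rangle-(1-3\epsilon)\|v\|_2^2/2$ on $\mathcal E$.

Since $|\xi_i'|\le2T$ and $\mathrm{var}(\xi_i')\le1$, we have $\log Ee^{x\xi_i'}\le x^2e^{2T|x|}/2$. With $\lambda=1-4\epsilon$, it follows that for large $n$, uniformly in $u$,
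$$E[1_{\mathcal E}e^{\lambda f(u)}]\le\exp\big[\tfrac\lambda2\|v\|_2^2\{\lambda e^{4T\delta_n}-(1-3\epsilon)\}\big]\le1.$$
Let $A_S$ be the Lebesgue average of $1_{\mathcal E}e^{\lambda f}$ over the $k$-dimensional symmetric convex body $\mathcal K_S$. Then $EA_S\le1$. Since $\sum_{k\ge1}p^kn^{-2k}\to0$, Markov's inequality shows that w.h.p. $A_S\le n^{2k}$ for all nonempty $S$.

*Step 2: from averages to maxima.* We shrink the body towards a maximiser, as in Blum and Kalai (1999). Let $f$ attain its maximum $f_S\ge0$ on $\mathcal K_S$ at $u_0$. On this set $f(u)+f(-u)\ge-2R_k$, so $f\ge-f_S-2R_k$.

Take $t=1/\log n$. By concavity, $f\ge(1-2t)f_S-2tR_k$ on $(1-t)u_0+t\mathcal K_S$. This subset has relative volume $t^k$. Hence, on $\mathcal E$,
$$\lambda(1-2t)f_S\le\log A_S+k\log\log n+2tR_k=\log A_S+o(k\log n).$$
This gives first $f_S\le3k\log n$, and then $f_S\le\log A_S+13\epsilon k\log n$. Part (i) follows from (9) and $L(0)=0$.

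Where $H(u)=R_k$, (9) gives $L(u)\le-Gk\log n$. As $L$ is concave and $L(0)=0$, this bound persists along each ray leaving $\mathcal K_S$. This proves (ii). ∎

**Lemma A.4 (A large dispersion estimate causes collapse).** *Consider Example 2 under A1–A3. If $p\to\infty$ and $\hat\psi/(np)\xrightarrow{P}\infty$, the quasi-posterior collapses.*

*Proof.* Since $yt-e^t/2\le y\log(2y)-y$, with $0\log0=0$,
$$\Lambda(\beta)-\Lambda(0)\le\Delta-\tfrac12\sum_ie^{x_i^\top\beta},\qquad\Delta:=\sum_i\{y_i\log(2y_i)-y_i+1\}=O_p(n).$$
Divide both expressions in (2) by $e^{\Lambda(0)/\hat\psi}$.

In the Laplace version, comparison with $\beta=0$ shows that the exponent lies in $[0,\Delta/\hat\psi]$. In particular $\Lambda(\tilde\beta_\gamma)\ge\Lambda(0)$, so $\mathrm{tr}\,\tilde W\le2\Delta$. The log determinant therefore lies in $[0,2s^2K^2p\Delta/\hat\psi]$. Both bounds are $o_p(1)$ and do not depend on $\gamma$. This proves the first requirement.

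Every normalised exact marginal is at most $e^{\Delta/\hat\psi}$. For fixed $k$ and $|\gamma|\le k$, Jensen's inequality bounds it below by $e^{-C_kn/\hat\psi}$. Hence
$$\tilde\pi_{\hat\psi}(\gamma^*\mid y)\le\{1+o_p(1)\}\frac{\pi(\gamma^*)}{\pi(|\gamma|\le k)}.$$
By (8), $\pi(\gamma^*)\le\pi_0$ for large $n$, and
$$\frac{\pi(|\gamma|\le k)}{\pi_0}\to\sum_{j=0}^k\frac{\Gamma(a+j)}{j!\,\Gamma(a)}.$$
This sum diverges as $k\to\infty$, which proves the second requirement. ∎

### A.4 Proof of Theorem 1

Put $M=p+1$ and $N=\lfloor n/M\rfloor$. Then $N\to\infty$ and $M/N^2\sim p^3/n^2\to\infty$. Define the positive constants
$$\mu_0=e^{\beta_1+\beta_2+\beta_3},\qquad A=-e^{-\beta_1}\sinh\beta_2\sinh\beta_3,\qquad A'=e^{-\beta_1}\cosh\beta_2\cosh\beta_3.$$
Choose an odd integer $m=2r+1$ with $m/N\to4\mu_0A'/(\psi^*A)$. Note that $m=o(\sqrt M)$.

*Step 1: the design.* Take the Sylvester–Hadamard matrix of order $M$. Index its rows by cells $t=0,\dots,p$, with row $0$ consisting of ones. Order its columns so that $\chi_1=1$ and $\chi_M=\chi_2\chi_3$ entrywise. Let $F_0$ consist of the first $p$ columns.

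Choose a set $U$ of $r$ nonzero cells on which $\chi_2=\chi_3=1$, and put
$$v=\chi_M-2\cdot1_U+2r\cdot1_{\{0\}}.$$
Then $v_0=m$ and $v_t=\pm1$ for $t\ne0$. For $j\le p$,
$$v^\top\chi_j=2n_j,\qquad n_j:=r-\sum_{t\in U}\chi_j(t)\in[0,m),$$
and $n_1=n_2=n_3=0$.

For each $j$ in turn, flip $n_j$ entries of column $j$ at cells $t\ne0$ with $v_t\chi_j(t)=1$. This makes the column orthogonal to $v$. The flips can be chosen so that no row receives more than $4m$ of them. Indeed, each column has at least $M/2-m$ eligible cells. There are fewer than $Mm$ flips in total, so at most $M/4$ rows ever reach the limit.

The resulting matrix $F$ satisfies $v^\top F=0$ and keeps the columns $\chi_1,\chi_2,\chi_3$. The absolute column and row sums of $F-F_0$ are at most $2m$ and $8m$. Hence $\|F-F_0\|_{\rm op}\le4m$, and $\|F^\top F/M-I\|_{\rm op}\to0$. In particular, $F$ has rank $p$ and column space $v^\perp$.

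Form $X$ by repeating row $t$ of $F$ exactly $N_t\in\{N,N+1\}$ times, with $\sum_tN_t=n$. This design has all the stated properties.

Let $\mu_t$ be the true mean in cell $t$. The four sign patterns of $(\chi_2,\chi_3)$ are equally frequent, and $r=o(M)$. Therefore
$$\frac1M\sum_{t\ne0}\frac{v_t}{\mu_t}\to-A,\qquad\frac1M\sum_{t\ne0}\frac1{\mu_t}\to A'.\tag{10}$$

*Step 2: the fitted means.* Let $\bar y_t$ be the cell averages and $e_t=\bar y_t-\mu_t$. Lemma A.1, applied to the projection onto the cell indicators, gives $\max_t|e_t|=o_p(1)$. Thus w.h.p. all $\bar y_t$ are positive, and $\hat\beta$ exists and is unique.

Write $\hat\mu_t$ for the fitted means. The score equations say that $N_t(\bar y_t-\hat\mu_t)=\hat\lambda v_t$ for a scalar $\hat\lambda$. Since $\hat\mu_0>0$,
$$\hat\lambda<\lambda_0:=N_0\bar y_0/m\xrightarrow{P}\psi^*A/(4A').$$
Both $\log\hat\mu$ and $\log\mu$ are orthogonal to $v$. Hence
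$$m\log(\hat\mu_0/\mu_0)=-g(\hat\lambda),\qquad g(\lambda):=\sum_{t\ne0}v_t\log\frac{\bar y_t-\lambda v_t/N_t}{\mu_t}.$$
The function $g$ is decreasing on its interval of definition. That interval contains $\hat\lambda$ and, w.h.p., $\lambda_0$. It follows that
$$m\log(\hat\mu_0/\mu_0)\le-g(\lambda_0).\tag{11}$$

*Step 3: accumulation of bias.* Put $d_t=(e_t-\lambda_0v_t/N_t)/\mu_t$, and let all sums below run over $t\ne0$. We have $\max_{t\neq0}|d_t|=o_p(1)$ and $\sum d_t^2=O_p(M/N)$. Thus
$$g(\lambda_0)=\sum v_td_t-\tfrac12\sum v_td_t^2+o_p(M/N).$$
The centred sum $\sum v_te_t/\mu_t$ is $O_p(\sqrt{M/N})=o_p(M/N)$. By (10),
$$\sum v_td_t=\{-\psi^*A/4+o_p(1)\}M/N.$$

The variables $N_te_t^2$ are independent with means $\psi^*\mu_t$. Their moments of order $q/2>1$ are bounded, by the Marcinkiewicz–Zygmund inequality. The weak law of large numbers and (10) give
$$\sum v_td_t^2=\sum\frac{v_te_t^2}{\mu_t^2}+O_p(MN^{-3/2})=\{-\psi^*A+o_p(1)\}M/N.$$
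Hence $g(\lambda_0)=\{\psi^*A/4+o_p(1)\}M/N$. By (11),
$$\log\frac{\hat\mu_0}{\mu_0}\le-\Big\{\frac{\psi^{*2}A^2}{16\mu_0A'}+o_p(1)\Big\}\frac M{N^2}=-\{\kappa+o_p(1)\}\frac{p^3}{n^2}.$$

Keeping only cell $0$ in (1) gives, w.h.p.,
$$\hat\psi\ge\frac{N_0(\bar y_0-\hat\mu_0)^2}{n\hat\mu_0}\ge\frac c{p\hat\mu_0}.$$
This proves (i). Under the condition in (ii), it follows that $\log\{\hat\psi/(np)\}\ge\{2/q+o_p(1)\}\log n$. Lemma A.4 completes the proof. ∎

### A.5 Proof of Proposition 1

Split the observations into $p$ groups of size $N$ or $N+1$, where $N=\lfloor n/p\rfloor$. Then $N\to\infty$ and $N\le n^{1/q-\delta}$.

Let $h_1,\dots,h_p$ be the rows of a Hadamard matrix, and put $z=\delta/10$. In group $g$, set $x_i=zh_g$ for $N_+=\lfloor N/2\rfloor$ observations, and $x_i=-h_g$ for the other $N_-$. Then $X^\top X\succeq(Np/2)I$, so A2 holds. The parameters $\phi_g=h_g^\top\beta$ are fitted separately. Each has a finite maximiser, because the multipliers $z$ and $-1$ have opposite signs.

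Let the $y_i$ be i.i.d. counts with mean one and $\Pr(y_i>t)\asymp t^{-q'}$, where $1/q'=1/q-\delta/4$. Then A1 and A3 hold with $\beta^*=0$.

W.h.p. some observation of the first kind exceeds $n^{1/q-\delta/3}$. Take the first group in which this happens, and let $Y_+$ and $Y_-$ be its two response totals. The choice of group does not involve observations of the second kind, so $1\le Y_-\le N$ w.h.p. The score equation for this group is
$$zN_+e^{z\hat\phi}=zY_+-Y_-+N_-e^{-\hat\phi}.$$
It implies $e^{z\hat\phi}\ge Y_+/N-1/z\ge n^{\delta/2}$, and so $e^{-\hat\phi}\le n^{-5}$.

Some observation with $y_i\ge1$ therefore has fitted mean at most $n^{-5}$. Hence $\hat\psi\ge n^4/2$ w.h.p., and Lemma A.4 applies. ∎

### A.6 Proof of Theorem 2

Fix $\tau$ with $e^{-2C_0\tau}\ge1/2$. Put $\zeta=P\xi$ and $e_i=\zeta_i-D_i'(\zeta_i)$. By Lemma A.1 and (3), w.h.p. we have $\|\zeta\|_\infty\le\tau$ and $|e_i|\le C\zeta_i^2\le\tau/4$ for all $i$.

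For $r\in\mathcal V$ we have $\langle r,\xi\rangle=\langle r,\zeta\rangle$. Therefore
$$L(\zeta+r)-L(\zeta)=\langle r,e\rangle-\sum_i\{D_i(\zeta_i+r_i)-D_i(\zeta_i)-D_i'(\zeta_i)r_i\}.$$
By (3), the sum is at least $H(r)/2$. Applying (5) with $\epsilon=1/4$ gives
$$L(\zeta+r)-L(\zeta)\le-H(r)/4+C\|\zeta\|_4^4.$$
The strictly concave function $L$ thus has a unique maximiser $\hat u=\zeta+\hat r$ on $\mathcal V$, and
$$H(\hat r)\le C\|\zeta\|_4^4=O_p(n\ell^2+n\ell^{q-1}).\tag{12}$$
Since $\hat r=P\hat r^\circ+P\hat r^\bullet$,
$$\|\hat r\|_\infty\le\sqrt\ell\,\|\hat r^\circ\|_2+\ell\|\hat r^\bullet\|_1\le C\{\sqrt{\ell H(\hat r)}+\ell H(\hat r)\}.$$
By (12), $\ell H(\hat r)=O_p(p^3/n^2)+o_p(1)$. This proves (i).

The $i$th summand of (1) is $\psi^*Q_i$, where
$$Q_i=\{\xi_i-D_i'(\hat u_i)\}^2/D_i''(\hat u_i).$$
Let $J=\{i:|\hat r_i|>\tau\}$. For $i\notin J$ we have $|\hat u_i|\le2\tau$. Hence $|Q_i-\xi_i^2|\le C\tau(1+\xi_i^2)$, with $C$ independent of $\tau$.

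By (12), $|J|/n=O_p(\ell)$. Hölder's inequality and (3) give
$$\frac1n\sum_{i\in J}(Q_i+\xi_i^2)\le Ce^{C\|\hat u\|_\infty}\frac1n\sum_{i\in J}(1+\xi_i^2)=e^{C\|\hat u\|_\infty}O_p(n^{-\theta/q}).\tag{13}$$
If $p^3=o(n^2\log n)$, then $\|\hat u\|_\infty=o_p(\log n)$ by (i), so (13) is $o_p(1)$. Also $n^{-1}\sum_i\xi_i^2\xrightarrow{P}1$ and $p/n\to0$. Since $\tau$ can be arbitrarily small, (ii) follows.

For large $n$, clipping leaves the terms outside $J$ unchanged. It replaces the exponential factor in (13) by at most $(\log n)^C$. This proves (iii). ∎

### A.7 Proof of Theorem 3

Apply Lemma A.3 with $\epsilon=1/\{64(K+1)\}$ and $G=2(a+2K+2)$. Put $\rho=\psi^*/\tilde\psi\xrightarrow{P}1$ and $k^*=|\gamma^*|$.

Let $\mathcal M(\gamma)$ be either marginal in (2) at $\psi=\tilde\psi$, divided by $e^{\Lambda(\beta^*)/\tilde\psi}$. The quasi-likelihood factor becomes $e^{\rho L(u)}$. With $\tilde u=Z(\tilde\beta_\gamma-\beta^*)$, the Laplace determinant becomes
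$$\det[I+s^2\rho Z_\gamma^\top\mathrm{diag}\{D_i''(\tilde u_i)\}Z_\gamma].$$
The bounds below hold w.h.p., simultaneously for all models.

*Step 1: the true model.* We claim that
$$\mathcal M(\gamma^*)\ge n^{-k^*/2}e^{-O_p(1)}.\tag{14}$$
This is trivial if $k^*=0$. For the exact marginal, integrate over $\|\beta-\beta^*\|_2\le n^{-1/2}$. There $\sum_iD_i(u_i)\le C$ and $|\langle u,\xi\rangle|\le n^{-1/2}\|Z_{\gamma^*}^\top\xi\|_2=O_p(1)$.

For the Laplace version, comparison with $\beta^*$ shows that the exponent is at least $-C$. By Lemma A.3(ii), $\tilde u\in\mathcal K_{\gamma^*}$. Then (7) gives $\|\tilde u\|_\infty=o(1)$, so the determinant is at most $(Cn)^{k^*}$. This proves (14).

With (8), it follows that $\pi(\gamma^*)\mathcal M(\gamma^*)\ge n^{1-G/2}$ w.h.p.

*Step 2: localisation.* For $\gamma\ne\gamma^*$ put $S=\gamma\cup\gamma^*$, $k=|S|$ and $d=|\gamma|$. In the exact case, let $\mathcal M_0(\gamma)$ be the integral restricted to $u\in\mathcal K_S$. In the Laplace case, let $\mathcal M_0(\gamma)=\mathcal M(\gamma)1\{\tilde u\in\mathcal K_S\}$.

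Lemma A.3(ii) gives $\mathcal M(\gamma)-\mathcal M_0(\gamma)\le n^{-G/2}$ in both cases. After summing against the prior, these differences are negligible relative to $\pi(\gamma^*)\mathcal M(\gamma^*)$.

*Step 3: the complexity penalty.* We show that
$$\mathcal M_0(\gamma)\le A_S\,n^{-d/2+16\epsilon k}.\tag{15}$$
By Lemma A.3(i) and $\rho\xrightarrow{P}1$, we have $e^{\rho L}\le A_Sn^{15\epsilon k}$ on $\mathcal K_S$. It remains to obtain a factor $n^{-d/2+\epsilon k}$. We may assume $d\ge1$, so that $k\le(K+1)d$.

For the exact marginal, (6) places $\{\alpha:Z_S\alpha\in\mathcal K_S\}$ inside the sum of a ball of radius $C\sqrt{R_k/n}$ and the set $(R_k/\tau)\,\mathrm{conv}\{\pm g_i:i\le n\}$. Its Gaussian width is therefore at most
$$C\sqrt{kR_k/n}+C(R_k/n)\sqrt{k\log n}\le Ck\sqrt{(\log n)/n},$$
because $p\log^2n=o(n)$. Projection onto the coordinates in $\gamma$ does not increase the width. By Urysohn's inequality and the boundedness of the slab density, the region of integration has prior mass at most $\{C(\log n)/n\}^{d/2}$. This is the required factor.

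For the Laplace version, suppose $\tilde u\in\mathcal K_S$ and let $J=\{i:|\tilde u_i|>\tau\}$. Then $|J|\le Ck\log n$, and $D_i''(\tilde u_i)\ge1/2$ for $i\notin J$.

The matrix $\sum_{i\in J}z_{i\gamma}z_{i\gamma}^\top$ has trace at most $Cdk\log n=o(dn)$. So at most $\epsilon d$ of its eigenvalues exceed $\lambda_{\min}(Z^\top Z)/2$. By the min-max principle, $\sum_{i\notin J}z_{i\gamma}z_{i\gamma}^\top$ has at least $(1-\epsilon)d$ eigenvalues that are at least $cn$. The determinant is thus at least $(cn)^{(1-\epsilon)d}$, and (15) follows.

*Step 4: summation.* Put $j=k-k^*$. If $j\ge1$, then $k\le(K+1)j$, so $16\epsilon k\le j/4$. Taking ratios of consecutive terms and using (8) gives
$$\sum_{S\supseteq\gamma^*,\ |S|=k^*+j}\frac{\pi(S)}{\pi(\gamma^*)}=\binom{p-k^*}j\frac{\pi_{k^*+j}}{\pi_{k^*}}\le C^j.$$
For over-specified models, (15) gives
$$\sum_{\gamma\supsetneq\gamma^*}\frac{\pi(\gamma)\mathcal M_0(\gamma)}{\pi(\gamma^*)n^{-k^*/2}}\le\sum_{S\supsetneq\gamma^*}\frac{\pi(S)}{\pi(\gamma^*)}A_S\,n^{-(|S|-k^*)/4}.$$
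The right side has expectation at most $\sum_{j\ge1}(Cn^{-1/4})^j\to0$.

Now consider $\gamma\not\supseteq\gamma^*$. Each $S$ arises from at most $2^K$ such models. Each of them has $d\ge k-K$ and, by (8), $\pi(\gamma)\le(Cn)^K\pi(S)$. The corresponding sum over models with $j>6K$ is therefore bounded by a variable with expectation at most
$$Cn^{3K/2}\sum_{j>6K}(Cn^{-1/4})^j\to0.$$

If $j\le6K$, then $k$ is bounded. By (7), $u\in\mathcal K_S$ implies $\|\beta-\beta^*\|_2^2\le C(\log n)/n$. By A3, this is impossible for large $n$ when $\gamma$ omits an active variable. So $\mathcal M_0(\gamma)=0$ for these models.

Combining these bounds with (14) and Step 2, the quasi-posterior odds against $\gamma^*$ tend to zero in probability. ∎

### A.8 Proof of Corollary 1

For $q>3$, the condition $p^3=o(n^2\log n)$ implies $p=o(n^{1-1/q})$. For $q\le3$ the reverse implication holds. Both sufficiency claims therefore follow from Theorems 2(ii) and 3.

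For necessity in (i), suppose that $p_n^3\ge cn^2\log n$ along a subsequence, for some $c>0$. For large $n$, choose $p+1$ to be a power of two with
$$(c/9)\,n^2\log n\le p^3\le c\,n^2\log n.$$
Take Poisson responses with $\beta_2=1$ and $\beta_3=-1$. Fix $\beta_1$ sufficiently negative that $\kappa c/9\ge3$. Use the design of Theorem 1 along the subsequence, and an intercept-only problem for all other $n$. Then A1–A3 hold, and both versions of the quasi-posterior are inconsistent.

The negative claim in (ii) follows from Proposition 1, with $\delta$ replaced by any positive number smaller than $\min(\delta,1/q)$. ∎
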